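\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{A Polynomial-Time Approximation Scheme for Routing with Mutual Information Accumulation in the Plane with Path Loss Exponent at Least Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study minimum delay unicast routing when nodes accumulate mutual information from all earlier transmissions. The progress of a node depends on the entire history of the route, and known exact algorithms take exponential time. We show that path loss makes most of this history unnecessary. Let the nodes be placed arbitrarily in $\mathbb{R}^D$, $D\ge2$, with path loss exponent $\alpha\ge D$. Let the capacities either follow Shannon's formula with a common power and no fading, or lie within a fixed factor of a power law. Then some route with delay at most $1+\epsilon$ times the optimum has at most $k$ nodes holding partial information at any time, where $k$ is independent of the number and positions of the nodes. This yields a polynomial-time approximation scheme and a constant bound on the gain over shortest path routing. Both results cover free-space propagation in the plane, where the gain for broadcast is known to be unbounded. The threshold for bounded memory is sharp: for $1<\alpha<D$, allowing only $k$ such nodes can lose a factor $\Omega((\log n)/k)$ on $n$ nodes. Finally, if $\alpha=2$ and capacities may deviate from the power law by any fixed factor above one, there is no fully polynomial scheme unless P\,=\,NP.
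\end{abstract}

\section{Introduction}

A relay that overhears a transmission but cannot decode it still learns something about the packet. With rateless codes, the mutual information collected from different transmitters adds up, and the relay decodes once the total reaches the packet size \cite{molisch}. Routes that exploit this can be considerably faster than traditional ones \cite{draper,UN}. They are also harder to find, since the time needed for a hop depends on every transmission before it. Draper \emph{et al.} \cite{draper} identify this long memory as the obstacle to dynamic programming.

Our starting point is the work of Urgaonkar and Neely \cite{UN}. They prove that in an optimal unicast schedule, only the relay that decoded most recently needs to transmit. The optimum can then be found with one greedy run for each subset of relays. They also solve the line topology and give two polynomial-time heuristics that do well on random planar networks. This leaves two questions about networks governed by path loss. Can one provably approach the optimal delay in polynomial time? And how much can accumulation gain over the shortest path?

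In this paper, we answer both questions for arbitrary placements in $\mathbb{R}^D$ with path loss exponent $\alpha\ge D\ge2$, under the two channel models of Section \ref{sec:model}. The main result is that a near-optimal route needs only a bounded number of listening nodes at any time (Theorem \ref{thm:memory}). A shortest path computation over the states of these nodes then gives a polynomial-time approximation scheme, or PTAS (Theorem \ref{thm:alg}). It also follows that the gain from accumulation is bounded. For $1<\alpha<D$, neither the memory nor the gain is bounded (Theorem \ref{thm:gain}). Lastly, for $\alpha=2$, arbitrarily small deviations from the power law make the problem NP-hard on a line and rule out a fully polynomial scheme unless P\,=\,NP (Theorem \ref{thm:hard}).

Earlier work includes the linear program for a fixed decoding order in \cite{maric,draper} and the local search over orders in \cite{draper}. For energy accumulation with general link gains, Chen \emph{et al.} \cite{chen} prove NP-completeness and a wavepath property similar to the structural result of \cite{UN}. Other papers restrict the memory as a modeling choice, by accumulating only at the destination \cite{yim} or only within one slot \cite{baghaie}. Our comparison is with the unrestricted optimum.

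The closest quantitative result is due to Khabbazian and Gharouni Saffar \cite{KS}. For planar broadcast under an exact power law, they show that the worst-case gain of energy accumulation is $O(1)$ for $\alpha>2$ and $\Theta(\log n)$ for $\alpha=2$. Applied to the nodes of an optimal route, their upper bounds make the shortest path an $O(1)$ or $O(\log n)$ approximation for unicast, respectively. We know of no better polynomial-time guarantee. We improve both factors to $1+\epsilon$, and show that the logarithmic gain at $\alpha=2$ does not occur for unicast.

The difficulty at $\alpha=2$ is that distant transmitters cannot simply be ignored. In a planar grid, every distance scale contributes equally to a receiver. We therefore give the packet for free to each node that may depend on distant transmitters, and then raise the price of this service continuously to its true value. At every price, an extension of the structural result of \cite{UN,chen} shows that the best route admits no shortcut. A geometric inequality shows that such a route uses the service so little that the total increase in cost is small. This inequality is a discrete, quantitative relative of Sard's theorem at critical smoothness \cite{bates}, and we prove it directly.

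\section{Network Model}
\label{sec:model}

We use the model of \cite{UN}. There are $n$ nodes, including a source $s$ and a destination $d$. Channels are static, one node transmits at a time, and a node may transmit only after accumulating $I_{max}$ bits. Link $i$--$j$ has capacity $C_{ij}>0$, so sending the whole packet over it takes time $w_{ij}=I_{max}/C_{ij}$.

A \emph{route} is a sequence of distinct nodes, relabeled $0,1,\ldots,m$ with $0=s$ and $m=d$, together with durations $x_i\ge0$, where $x_m=0$, such that
\begin{equation}
\sum_{i<j}\frac{x_i}{w_{ij}}\ge1\qquad\forall j\in\{1,\ldots,m\}.
\label{eq:route}
\end{equation}
Its delay is $\sum_i x_i$, and $T_{opt}$ denotes the minimum delay. Any schedule gives a route with no greater delay, by listing the nodes in decoding order and merging the transmissions of each node.

A route has \emph{width at most $k$} if there are indices $a_j<j$ with
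\begin{equation}
\sum_{a_j\le i<j}\frac{x_i}{w_{ij}}\ge1\qquad\forall j\in\{1,\ldots,m\},
\label{eq:width}
\end{equation}
and each $i$ satisfies $a_j\le i<j$ for at most $k$ values of $j$. Thus node $j$ sleeps until node $a_j$ starts to transmit, and at most $k$ nodes listen or hold partial information at once. Let $T_k$ be the minimum delay of such routes. Note that $T_1$ is the delay of traditional shortest path routing.

The nodes lie at distinct points $p_i\in\mathbb{R}^D$. We make no assumption on their density or separation. After a choice of units, the links follow one of two models.
\begin{itemize}
\item \emph{Power law model.} For a constant $A\ge1$,
\begin{equation}
|p_i-p_j|^\alpha\le w_{ij}\le A|p_i-p_j|^\alpha .
\label{eq:power}
\end{equation}
This describes the low SNR regime. The factor $A$ allows bounded shadowing, unequal powers and asymmetric links.
\item \emph{Shannon model.} Here $w_{ij}=1/f(|p_i-p_j|)$, where $f(r)=\log_2(1+r^{-\alpha})$. This describes a common transmit power without fading, at any SNR.
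\end{itemize}

If rate is linear in power, $x_i$ can also be read as the energy spent by node $i$, and a deadline can be met by scaling the powers \cite[Sec.~IV]{UN}. In that case our results for the power law model also apply to minimum energy routing \cite{UN,chen}.

\section{Minimum Delay Routing with Bounded Memory}
\label{sec:memory}

\begin{thm}
\label{thm:memory}
Let $\alpha\ge D\ge2$, $A\ge1$ and $0<\epsilon\le1/2$. There is an integer $k=k(\epsilon,\alpha,D,A)$ such that
\[
T_k\le(1+\epsilon)T_{opt}
\]
for every network in the power law model or the Shannon model. In the power law model with $\alpha,D,A$ fixed, one can take $k$ polynomial in $1/\epsilon$ if $\alpha>D$, and $k=\exp(O(\epsilon^{-12}))$ if $\alpha=D$.
\end{thm}

The theorem bounds the number of simultaneous listeners. A single listener may still collect information over many hops. We treat the power law model here, and reduce the Shannon model to it in Appendix B. Throughout, $c,c_0,c_1,\ldots$ are positive constants that depend only on $\alpha$ and $D$, and $c$ may change from line to line.

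\subsection{An Auxiliary Problem}

Fix an optimal route $0,\ldots,m$ with durations $x_i^*$ and delay $T=T_{opt}$. For a set $B\subseteq\mathbb{R}^D$, let $x^*(B)$ be the total duration of the nodes located in $B$. For $j\ge1$, let $\pi(j)$ be a nearest earlier node and let $r_j=|p_j-p_{\pi(j)}|$. Similar radii are used in \cite{KS}. By definition,
\begin{equation}
|p_i-p_j|\ge r_j\qquad\text{for all }i<j.
\label{eq:sep}
\end{equation}
For a parameter $K\ge2$, define
\begin{align}
N_j&=\{i<j:|p_i-p_j|\le Kr_j\},\nonumber\\
F_j&=\sum_{i=0}^m\frac{x_i^*}{\max(|p_i-p_j|,Kr_j)^\alpha}\nonumber\\
&=\alpha\int_{Kr_j}^\infty x^*(B(p_j,\rho))\,\rho^{-\alpha-1}\,d\rho,
\label{eq:F}
\end{align}
where $B(p,\rho)$ is the closed ball of radius $\rho$ about $p$. Call $j$ \emph{local} if $F_j<\epsilon$ and \emph{nonlocal} otherwise. The nodes outside $N_j$ contribute at most $F_j$ to (\ref{eq:route}). Hence every local node satisfies
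\begin{equation}
\sum_{i\in N_j}\frac{x_i^*}{w_{ij}}\ge1-\epsilon .
\label{eq:near}
\end{equation}
All these definitions refer to the fixed optimal route and are never updated.

Let $0<\eta\le1$ and $0\le\lambda\le1$. A \emph{plan} consists of a set $S\subseteq\{0,\ldots,m\}$ containing $0$ and $m$, durations $x_i\ge0$ for $i\in S\setminus\{m\}$, and one of the following roles for each $j\in S\setminus\{0\}$. Each role carries a fee $g_j$.
\begin{itemize}
\item \emph{Accumulator}, allowed if $j$ is local. We require $\sum_{i\in N_j\cap S}x_i/w_{ij}\ge1$. The fee is $\eta A(Kr_j)^\alpha$.
\item \emph{Full-price hop} from any parent $i\in S$ with $i<j$. The fee is $w_{ij}$.
\item \emph{Discounted hop} from the parent $\pi(j)$, allowed if $j$ is nonlocal and $\pi(j)\in S$. The fee is $\lambda Ar_j^\alpha$.
\end{itemize}
Hops impose no constraint on the durations. The cost of a plan is $\sum_i x_i+\sum_j g_j$, and $V(\lambda)$ denotes the minimum cost. We will show that $V(0)$ is at most slightly above $T$, that $V(1)$ is close to $V(0)$, and that an optimal plan for $\lambda=1$ gives a route of bounded width.

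\subsection{Characterizing the Optimal Plan}

A \emph{sub-plan} of a plan is a plan on a subset of its nodes in which every node keeps its role and its parent. The durations may change. The next lemma extends the idea behind \cite[Theorem 1]{UN} to plans.

\begin{lem}
\label{lem:prune}
Every plan has a sub-plan with no greater total duration in which each hop node comes immediately after its parent.
\end{lem}

\begin{proof}
Among the sub-plans with no greater total duration, take one whose node set $S$ is smallest. With the roles fixed, minimizing the total duration is a linear program with one constraint per accumulator. Let $x$ be a basic optimal solution and let $P=\{i:x_i>0\}$. The columns indexed by $P$ are linearly independent, so they contain a nonsingular $|P|\times|P|$ submatrix. A nonzero term of its determinant gives an injection $\psi$ from $P$ to the accumulators with $i\in N_{\psi(i)}$. In particular, $\psi(i)>i$.

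Every node $i\in S\setminus(P\cup\{m\})$ is a parent. For $i\ne0$, it could otherwise be deleted. For $i=0$, the second node of $S$ cannot be an accumulator when $x_0=0$, so its parent is $0$. Let $\psi(i)$ be one of the children of $i$.

Now $\psi$ is an injection from $S\setminus\{m\}$ to $S\setminus\{0\}$ with $\psi(i)>i$. Working backward from $m$, we see that it maps each node to its successor in $S$. Each hop node is therefore the image of its predecessor, which must be its parent.
\end{proof}

Call a plan \emph{minimal} if it is optimal and has the fewest nodes among optimal plans. The fees of such a plan admit no shortcut.

\begin{lem}
\label{lem:short}
In a minimal plan, all $i<j$ in $S$ satisfy
\[
\sum_{l\in S,\ i<l\le j}g_l\le w_{ij}.
\]
\end{lem}

\begin{proof}
Make $j$ a full-price hop from $i$ and apply Lemma \ref{lem:prune}. If the resulting sub-plan omits $j$, all its nodes have their original fees. It then has no greater cost and fewer nodes than the minimal plan, which is impossible. So it contains $j$, and hence no node strictly between $i$ and $j$. Its cost is at most $V(\lambda)+w_{ij}-\sum_{l\in S,\,i<l\le j}g_l$, and it is at least $V(\lambda)$.
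\end{proof}

\subsection{Removing the Discount}

We need two geometric estimates. The first is proved in Appendix A.

\begin{lem}
\label{lem:local}
$\sum_{j\ \mathrm{local}}r_j^\alpha\le8(6K)^{\alpha+D}\,T$.
\end{lem}

For $0<\lambda\le1$, call a set $J\subseteq\{1,\ldots,m\}$ \emph{$\lambda$-taut} if
\begin{equation}
\lambda\sum_{l\in J,\ i<l\le j}r_l^\alpha\le|p_i-p_j|^\alpha
\quad\text{for all }i<j\text{ in }J.
\label{eq:taut}
\end{equation}
Subsets of a $\lambda$-taut set are $\lambda$-taut. Put $\phi(K)=K^{D-\alpha}$ if $\alpha>D$, and $\phi(K)=(\log K)^{-1/6}$ if $\alpha=D$. The second estimate is proved in Section \ref{sec:far}.

\begin{lem}
\label{lem:far}
Every $\lambda$-taut set $J$ of nonlocal nodes satisfies
\[
\lambda\sum_{j\in J}r_j^\alpha\le c\,\lambda^{1/12}\phi(K)\,T/\epsilon .
\]
\end{lem}

\begin{proof}[Proof (Theorem \ref{thm:memory}, power law model)]
We first bound $V(0)$. Keep all nodes, make each local node an accumulator and each nonlocal node a discounted hop, and use durations $x_i^*/(1-\epsilon)$. This is a plan by (\ref{eq:near}). Choose
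\[
\eta=\frac{\epsilon}{8A(6K)^{2\alpha+D}}.
\]
By Lemma \ref{lem:local}, the fees at $\lambda=0$ total at most $\epsilon T$. Thus $V(0)\le(1+3\epsilon)T$.

Next we raise the price. There are finitely many choices of $S$ and of roles, so $V$ is the minimum of finitely many affine functions of $\lambda$. At all but finitely many $\lambda\in(0,1)$ we therefore have $V'(\lambda)=A\sum_{j\in J}r_j^\alpha$, where $J$ is the set of discounted nodes in a minimal plan. By Lemma \ref{lem:short} and (\ref{eq:power}), $J$ is $\lambda$-taut. Lemma \ref{lem:far} gives
\[
V(1)-V(0)\le\frac{cA\phi(K)T}{\epsilon}\int_0^1\lambda^{-11/12}\,d\lambda .
\]
The integral equals $12$. Choose $K$ so that $12cA\phi(K)\le\epsilon^2$. Then
\begin{equation}
V(1)\le(1+4\epsilon)T\le3T.
\label{eq:V1}
\end{equation}

It remains to bound the width. Take a minimal plan for $\lambda=1$. For $j\in S$, let $u_j=\sum_{l\in S,\,0<l\le j}g_l$. Give each accumulator $j$ the interval $I_j=[u_j-g_j/\eta,\,u_j]$. If $i\in N_j\cap S$, Lemma \ref{lem:short} gives $u_j-u_i\le w_{ij}\le g_j/\eta$. Hence
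\begin{equation}
u_i\in I_j\quad\text{for all }i\in S\text{ with }\min(N_j\cap S)\le i<j.
\label{eq:awake}
\end{equation}
Let $\omega(t)$ be the number of these intervals containing $t$. By (\ref{eq:V1}), $\int\omega\le3T/\eta$.

Put $k=\lceil18/(\epsilon\eta^2)\rceil$. Call an accumulator $j$ \emph{crowded} if $I_j$ meets at least $k$ of the intervals, itself included, that are at least as long as $I_j$. Each of those covers length at least $|I_j|$ of the concentric interval $3I_j$ of triple length. So $\omega$ has average at least $k/3$ on $3I_j$.

A finite family of intervals has a subfamily with the same union that covers no point more than twice. The union of the $3I_j$ over crowded $j$ therefore has length at most $(6/k)\int\omega\le18T/(\eta k)$. This union contains the non-overlapping intervals $[u_j-g_j,u_j]$, so
\[
\sum_{j\ \mathrm{crowded}}\frac{g_j}{\eta}\le\frac{18T}{\eta^2k}\le\epsilon T.
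\]

Turn each crowded $j$ into a full-price hop from a node of $N_j\cap S$, at a fee of at most $g_j/\eta$. Apply Lemma \ref{lem:prune} again, keeping the old values of $u_j$ and $I_j$. The cost is now at most $(1+5\epsilon)T$. No point lies in the intervals of $k$ remaining accumulators, since the one with the shortest interval would have been crowded.

Finally, for each hop from $i$ to $j$, add $w_{ij}$ to the duration of $i$. Since $\lambda=1$, this is at most the fee of the hop. We obtain a route of delay at most $(1+5\epsilon)T$. A hop node listens only to its predecessor, and an accumulator $j$ starts listening at the first remaining node of $N_j$. By (\ref{eq:awake}), at most $k-1$ accumulators and one hop node listen to any transmission. So the width is at most $k$.

Replacing $\epsilon$ by $\epsilon/5$ gives the stated ratio. The bounds on $k$ follow from the choices of $K$ and $\eta$.
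\end{proof}

\subsection{A Shortest Path Algorithm}

\begin{thm}
\label{thm:alg}
For any network, any $k\ge1$ and $0<\epsilon\le1$, a route of delay at most $(1+\epsilon)T_k$ can be found with $(n/\epsilon)^{O(k)}$ arithmetic operations. Hence, for fixed $\alpha\ge D\ge2$ and $A$, minimum delay routing has a deterministic PTAS in both channel models.
\end{thm}

Given $k$, the algorithm uses only the capacities. The positions and plans appear only in the analysis.

\begin{proof}
Let $\nu=1/\lceil n/\epsilon\rceil$. A \emph{state} is a pair $(v,q)$, where $v$ is a node and $q$ assigns to each node a value in $\{0,\nu,2\nu,\ldots,1\}$. We require that $q(v)=1$ and that $q$ has at most $k$ nonzero values. There are $(n/\epsilon)^{O(k)}$ states. Join $(v,q)$ to every state $(v',q')$ by an arc of length
\[
\max_{j\ne v}\ w_{vj}\max\{q'(j)-q(j),\,0\}.
\]
The initial state is $(s,q_0)$, where $q_0$ vanishes except at $s$. The algorithm finds a shortest path from it to a state with $v=d$.

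Read each arc as a transmission by $v$ whose duration is the length of the arc. By induction, in state $(v,q)$ every node $j$ holds at least $q(j)I_{max}$ bits. So the path is a valid schedule, and it gives a route.

Conversely, take a route of width at most $k$ and delay $T_k$. For $1\le i\le j\le m$, put
\[
q_i(j)=\min\Bigl\{1,\sum_{a_j\le l<i}\nu\Bigl\lfloor\frac{(1+\epsilon)x_l}{\nu w_{lj}}\Bigr\rfloor\Bigr\},
\]
and let $q_i$ vanish elsewhere. Rounding loses at most $n\nu\le\epsilon$, so $q_i(i)=1$ by (\ref{eq:width}). Only nodes that listen to $i-1$ have nonzero values. Thus $(i,q_i)$ is a state, and the arc to $(i+1,q_{i+1})$ has length at most $(1+\epsilon)x_i$. The PTAS now follows from Theorem \ref{thm:memory}.
\end{proof}

\section{Bounding the Effect of Distant Transmitters}
\label{sec:far}

In this section, we prove Lemma \ref{lem:far}. We first show that a taut set cannot be dense at many scales. We then compare it with the durations $x^*$.

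\subsection{Densities of a Taut Set}

We use the standard $3^D$ shifted dyadic systems. For $\tau\in\{0,1/3,2/3\}^D$, system $\tau$ consists of the cubes
\[
2^e\bigl([0,1)^D+z+(-1)^e\tau\bigr),\qquad e\in\mathbb{Z},\ z\in\mathbb{Z}^D.
\]
Each cube is the union of $2^D$ cubes of the same system with half its side. We write $\ell_Q$ for the side of $Q$.

Fix one system and a $\lambda$-taut set $J$. Give $j\in J$ the \emph{weight} $\lambda r_j^\alpha$, and let $G$ be the total weight. For a parameter $R\ge1$, say that $Q$ \emph{counts} $j\in J$ if $p_j\in Q$ and $Rr_j\le\ell_Q$. Let $\mu_R(Q)$ be the total weight counted by $Q$, and define
\begin{align*}
\theta_R(Q)&=\mu_R(Q)/\ell_Q^\alpha,&
\Theta_R&=\sup_Q\theta_R(Q),\\
M_R(t)&=\sum_{Q:\,\theta_R(Q)\ge t}\ell_Q^\alpha,&
E_R&=\sum_Q\ell_Q^\alpha\,\theta_R(Q)^2 .
\end{align*}
These are related by
\begin{equation}
E_R=2\int_0^{\Theta_R}tM_R(t)\,dt.
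\label{eq:layer}
\end{equation}

We record two simple bounds. The earliest node counted by $Q$ has weight at most $\ell_Q^\alpha$. By (\ref{eq:taut}), the others have total weight at most $(\sqrt D\,\ell_Q)^\alpha$. Hence
\begin{equation}
\Theta_R\le c_0:=1+D^{\alpha/2}.
\label{eq:c0}
\end{equation}
Next, for an integer $e\ge0$, consider the nodes of $J$ in $Q$ with $2^{-e-1}\ell_Q<r_j\le2^{-e}\ell_Q$. By (\ref{eq:sep}), there are at most $c2^{eD}$ of them. Their total weight is therefore at most
\begin{equation}
c\lambda\,2^{-e(\alpha-D)}\ell_Q^\alpha .
\label{eq:scale}
\end{equation}

The following lemma handles the critical exponent.

\begin{lem}
\label{lem:holes}
Let $\alpha=D\ge2$ and $0<t\le c_0$. There is an integer $h$ with $1\le h\le c\log(2c_0/t)$ such that, in every cube $Q$, at least a fraction $\zeta=c_1t^{1/D}$ of the subcubes of side $2^{-h}\ell_Q$ have $\theta_R<t/2$.
\end{lem}

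\begin{proof}
Rescale so that $\ell_Q=1$, and put $L=2^h$. Call a subcube \emph{light} if $\theta_R<t/2$ and \emph{heavy} otherwise. Take $c_1$ small enough that $\zeta\le1/8$, and suppose that the fraction of light subcubes is less than $\zeta$. Define the \emph{level} of $j\in J$ as $\lambda\sum_{l\in J,\,l\le j}r_l^D$. By (\ref{eq:taut}), the levels of $i$ and $j$ differ by at most $|p_i-p_j|^D$.

Choose two subcubes $B,B'$ independently and uniformly. Join them by the path of adjacent subcubes that corrects the coordinates one at a time, in a fixed order. Each of its $D$ segments lies in a uniformly distributed row of $L$ subcubes. The expected number of light cubes on the path is thus at most $D\zeta L$. By Markov's inequality, there are at most $4D\zeta L$ with probability at least $3/4$. Both ends are heavy with probability at least $3/4$. Call the pair \emph{good} if both events occur. At least half of all pairs are good.

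For a good pair, choose a counted node in each heavy cube on the path. If two successive heavy cubes are separated by $z\ge0$ light ones, their nodes are within distance $(z+1+\sqrt D)/L$. Their levels then differ by at most $c(1+z^D)L^{-D}$. The path has at most $DL$ cubes, and $\sum z^D\le(\sum z)^D\le(4D\zeta L)^D$. Since $D\ge2$, the levels of any node counted by $B$ and any node counted by $B'$ differ by at most
\[
c_2\,(1/L+\zeta^D).
\]
For large enough $c_2$, this also holds when $B=B'$. Choose $c_1$ so that $c_2c_1^D<1/40$, and let $h\ge1$ be the least integer with $c_2/L<t/40$. The difference is then less than $t/20$.

Fix a cube $B$ that forms good pairs with at least $L^D/2$ cubes $B'$. The nodes counted by these cubes have levels in an interval of length less than $t/10$. Their total weight, excluding the earliest of them, is therefore less than $t/10$. However, discarding the cube of that earliest node leaves at least $L^D/2-1\ge L^D/4$ heavy cubes. These count weight at least $t/8$, a contradiction.
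\end{proof}

\begin{lem}
\label{lem:energy}
If $\alpha\ge D\ge2$ and $K\ge2$, then
\[
E_K\le c\,\lambda^{1/12}\phi(K)\,G.
\]
\end{lem}

\begin{proof}
First let $\alpha>D$. Summing (\ref{eq:scale}) gives $\Theta_K\le c\lambda K^{D-\alpha}$. Cubes with $\theta_K\ge t$ have $\ell_Q^\alpha\le G/t$, so each lies in a maximal such cube. The maximal ones are disjoint and satisfy $\sum\ell_Q^\alpha\le G/t$. The sum of $\ell_B^\alpha$ over all dyadic cubes $B\subseteq Q$ is $\ell_Q^\alpha/(1-2^{D-\alpha})$. Thus $M_K(t)\le cG/t$, and (\ref{eq:layer}) gives $E_K\le c\lambda K^{D-\alpha}G$. This suffices since $\lambda\le1$.

Now let $\alpha=D$. Fix $R\ge1$ and $0<t\le c_0$, and take $h$ and $\zeta$ from Lemma \ref{lem:holes}. Define
\[
\Psi_e=\sum_{Q:\,\ell_Q=2^e}\min\{\mu_R(Q),\,t\ell_Q^D\}\in[0,G].
\]
Replacing a cube by its subcubes $h$ generations down does not increase its contribution. If $\theta_R(Q)\ge t$, Lemma \ref{lem:holes} shows that the contribution falls by at least $\zeta t\ell_Q^D/2$. Hence
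\[
\frac{\zeta t}{2}\sum_{Q:\,\ell_Q=2^e,\ \theta_R(Q)\ge t}\ell_Q^D\le\Psi_e-\Psi_{e-h}.
\]
Over any finite range of $e$, the right side sums to at most $hG$. Since $1/D\le1/2<2/3$, we obtain
\[
M_R(t)\le\frac{2hG}{\zeta t}\le cG\,t^{-5/3}.
\]
By (\ref{eq:layer}), every $\lambda$-taut set and every $R\ge1$ satisfy
\begin{equation}
E_R\le cG\,\Theta_R^{1/3}.
\label{eq:ER}
\end{equation}

We now use (\ref{eq:ER}) to improve the bound on $\Theta_R$. Let $H\ge1$ be an integer and $Q$ a cube. Let $J'$ be the set counted by $Q$ for $R=2^H$, and write its weight as $\theta\ell_Q^D$. Apply (\ref{eq:ER}) and (\ref{eq:c0}) to $J'$ with $R=1$. This shows that the value of $E_1$ for $J'$ is at most $c\theta\ell_Q^D$.

With $R=1$, each of the first $H$ generations below $Q$ counts all of $J'$. By Cauchy--Schwarz, each contributes at least $\theta^2\ell_Q^D$ to this value. So $H\theta^2\le c\theta$, and therefore
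\[
\Theta_{2^H}\le c/H.
\]
Taking $H=\lfloor\log_2K\rfloor$ gives $\Theta_K\le c/\log K$.

We can instead bound the first $H$ scales by (\ref{eq:scale}), which gives $\Theta_K\le\Theta_1\le c\lambda H+c/H$. With $H=\lceil\lambda^{-1/2}\rceil$, this is at most $c\sqrt\lambda$. The geometric mean of the two bounds is
\[
\Theta_K\le c\,\lambda^{1/4}(\log K)^{-1/2}.
\]
Substituting in (\ref{eq:ER}) completes the proof.
\end{proof}

\subsection{Comparison with the Optimal Durations}

\begin{proof}[Proof (Lemma \ref{lem:far})]
We take $R=K$ and use all $3^D$ systems. A ball of radius $\rho<2^e/6$ lies in a cube of side $2^e$ from some system. Indeed, in each coordinate the boundaries of the three shifted grids are spaced $2^e/3$ apart, so the ball meets at most one of them.

Split the integral (\ref{eq:F}) into the ranges $2^e/12\le\rho<2^e/6$. Since $\rho\ge Kr_j$, a cube of side $2^e$ containing $B(p_j,\rho)$ counts $j$. As each $j\in J$ is nonlocal,
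\begin{equation}
\epsilon\le F_j\le12^\alpha\sum_{Q\text{ counts }j}\frac{x^*(Q)}{\ell_Q^\alpha},
\label{eq:Fcubes}
\end{equation}
where $Q$ ranges over all systems.

Let $\beta>0$. Call $j$ \emph{exceptional} if some cube that counts it has $x^*(Q)>\beta\mu_K(Q)$. Choose one such cube for each exceptional node. Within one system, the maximal chosen cubes are disjoint, and they count every node whose chosen cube is in that system. The exceptional nodes therefore have total weight at most $3^DT/\beta$.

For any other $j\in J$, (\ref{eq:Fcubes}) gives $\epsilon\le12^\alpha\beta\sum_{Q\text{ counts }j}\theta_K(Q)$. Multiply by the weight of $j$ and sum. In each system, $\sum_Q\mu_K(Q)\theta_K(Q)=E_K$. Lemma \ref{lem:energy} now gives
\[
G\le\frac{3^DT}{\beta}+\frac{c\beta\lambda^{1/12}\phi(K)}{\epsilon}\,G.
\]
Choosing $\beta$ so that the last term is $G/2$ proves the lemma.
\end{proof}

\section{The Gain over Traditional Routing}

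The gain of accumulation is $T_1/T_{opt}$. On a long, equally spaced line with $\alpha=2$ and low SNR, it tends to $\pi^2/6$ \cite{draper}. For arbitrary placements, its behavior changes at $\alpha=D$.

\begin{thm}
\label{thm:gain}
Let $D\ge2$. The following hold in both channel models.
\begin{enumerate}
\item If $\alpha\ge D$, then $T_1/T_{opt}$ is bounded by a constant that depends only on $\alpha$, $D$ and $A$.
\item If $1<\alpha<D$, then for every $n\ge2$ there is an $n$-node network with $T_k/T_{opt}\ge c(\log n)/k$ for all $k\ge1$.
\end{enumerate}
\end{thm}

Thus free-space propagation gives a bounded unicast gain in the plane and an unbounded one in three dimensions. The second part also shows that Theorem \ref{thm:memory} fails for $1<\alpha<D$.

\begin{proof}
In a route of width at most $k$, (\ref{eq:width}) implies $\min_{i<j}w_{ij}\le\sum_{a_j\le i<j}x_i$. Join each $j$ to a minimizing $i$. This gives a tree directed away from $s$ and containing $d$, whose total link time is at most $k\sum_ix_i$. Hence $T_1\le kT_k$ in every network. The first part follows from Theorem \ref{thm:memory} with $\epsilon=1/2$.

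For the second part, we use Assouad's generalized von Koch curves \cite[Sec.~4]{assouad}. For $1<\alpha<D$, there is a map $\Gamma:[0,1]\to\mathbb{R}^D$ such that $|\Gamma(a)-\Gamma(b)|^\alpha/|a-b|$ lies between two positive constants for all $a\ne b$. Place node $i$ at $n^{1/\alpha}\Gamma(i/n)$ for $0\le i<n$, with $s=0$ and $d=n-1$. All distances are bounded below by a constant. So under the exact power law and in the Shannon model,
\[
|i-j|/c_3\le w_{ij}\le c_3|i-j|.
\]
It follows that $kT_k\ge T_1\ge(n-1)/c_3$.

Let the nodes transmit in order, each for time $2c_3/\ln n$, and let the source transmit for an additional $c_3\sqrt n$. Each node $j\le\sqrt n$ decodes from the source alone. For $j>\sqrt n$, the sum in (\ref{eq:route}) is at least $(2/\ln n)\sum_{l=1}^j1/l\ge1$. Thus $T_{opt}=O(n/\log n)$.
\end{proof}

\section{Hardness for a Perturbed Line Topology}

On a line where capacity is a decreasing function of distance, the optimal route uses all nodes between $s$ and $d$ \cite[Lemma 2]{UN}. Arbitrarily weak shadowing makes the problem hard.

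\begin{thm}
\label{thm:hard}
Fix any $A>1$. In the power law model with $\alpha=2$, minimum delay routing is NP-hard even if all nodes lie on a line. Unless P\,=\,NP, no $(1+\epsilon)$-approximation for these networks runs in time polynomial in the input size and $1/\epsilon$.
\end{thm}

\begin{proof}
We reduce from 3-colorability of graphs of maximum degree four, which is NP-complete \cite{GJS}. Greedily divide the vertices into five independent sets, and let $\chi(i)\in\{1,\ldots,5\}$ be the set containing $i$. Number the vertices $1,\ldots,m$ in nondecreasing order of $\chi$. Then every edge $ij$ with $i<j$ has $\chi(i)<\chi(j)$.

Let $0<\sigma\le1/4$ be rational and put $\xi=\sigma/m^2$. Layer $0$ is the source, at position $0$. Layer $m+1$ is the destination, at position $m+1$. For $1\le i\le m$, layer $i$ has one node of each color $a\in\{0,1,2\}$, at position $i+a\sigma$.

Let $I_{max}=1$. Within a layer, capacity is the inverse square of distance, so it is at most $\sigma^{-2}$. Between layers $i\ne j$ it is $(i-j)^{-2}$, reduced by $\xi$ if $ij$ is an edge and the two nodes have the same color. For $\sigma$ small enough in terms of $A$, (\ref{eq:power}) holds after rescaling lengths.

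Define $y_0,\ldots,y_m$ by
\begin{equation}
\sum_{i<j}y_i(j-i)^{-2}=1,\qquad1\le j\le m+1,
\label{eq:y}
\end{equation}
and let $Y=\sum_iy_i$. Since $\sum_{l\ge2}l^{-2}<0.65$, induction gives $1/3\le y_i\le1$. If the graph has a proper 3-coloring, the corresponding nodes with durations $y_i$ form a route of delay $Y$.

Conversely, put $\kappa=\xi\sigma^2/4$ and $\delta=\xi\kappa^5/10$. Both are below $0.01$. Suppose that a route has delay at most $Y+\delta$. Let $X_i$ be the total duration in layer $i$, and define
\[
z_j=\sum_{i<j}X_i(j-i)^{-2}-1,\qquad1\le j\le m+1.
\]
The first node of the route in a layer numbered at least $j$ hears only layers below $j$. Hence $z_j\ge0$. By (\ref{eq:y}),
\[
\sum_{j=1}^{m+1}y_{m+1-j}\,z_j=\sum_{i=0}^mX_i-Y\le\delta,
\]
so $z_j\le3\delta$. It follows that $X_i\le1+3\delta$ for all $i$, and then that $X_j\ge1-0.65(1+3\delta)\ge0.3$ for $j\le m$.

For $1\le j\le m$, let $v_j$ be the first node of layer $j$ on the route whose duration is at least $\kappa^{\chi(j)}$. It exists because $X_j\ge0.3$. Before $v_j$, layer $j$ transmits for less than $2\kappa^{\chi(j)}<0.2$. No node of a higher layer precedes $v_j$, since the first such node would receive at most $1+z_{j+1}-(X_j-0.2)<1$ bits.

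Suppose that $ij$ is an edge with $i<j$, and that $v_i$ and $v_j$ have the same color. Then $v_j$ receives at most
\[
1+z_j-\xi\kappa^{\chi(i)}+\frac{2\kappa^{\chi(j)}}{\sigma^2}
\le1+3\delta-\frac{\xi\kappa^{\chi(i)}}{2}<1
\]
bits, a contradiction. So the nodes $v_j$ give a proper coloring.

Thus $T_{opt}\le Y$ if the graph is 3-colorable, and $T_{opt}>Y+\delta$ otherwise. The rational number $Y\le m+1$ is computable in polynomial time, and $1/\delta$ is polynomial in $m$. An approximation with $\epsilon=\delta/(m+1)$ would distinguish the two cases.
\end{proof}

\section{Conclusions}

In the two path loss models considered here, with $\alpha\ge D\ge2$, a bounded number of simultaneous listeners achieves a unicast delay within $1+\epsilon$ of the optimum. This gives a PTAS and a constant bound on the gain over traditional routing. Our bounds on the number of listeners are large, and the results do not show that the algorithm is practical. They also do not cover unbounded fading, such as the Rayleigh gains simulated in \cite{UN}. The best dependence of $k$ on $\epsilon$ remains open, as does the complexity of exact optimization in the plane under an exact power law.

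\section*{Appendix A\\Proof of Lemma \ref{lem:local}}

By (\ref{eq:power}), (\ref{eq:sep}) and (\ref{eq:near}), every local node $j$ satisfies
\begin{equation}
r_j^\alpha\le2\sum_{i\in N_j}x_i^* .
\label{eq:mass}
\end{equation}
It suffices to show that each $i$ lies in $N_j$ for at most $4(6K)^{\alpha+D}$ local nodes $j$. Fix $i$, and group these nodes into classes $2^e\le r_j<2^{e+1}$, $e\in\mathbb{Z}$.

Nodes in class $e$ are at least $2^e$ apart and lie within distance $2K2^e$ of $p_i$. Comparing volumes, a class has at most $(4K+1)^D\le(6K)^D$ nodes.

Let $j_0$ have the smallest radius among the nodes in all classes. If $j$ is in class $e$, all of $N_j$ lies within distance $Kr_{j_0}+2Kr_j\le6K2^e$ of $p_{j_0}$. By (\ref{eq:mass}), the range $6K2^e\le\rho<12K2^e$ contributes at least
\[
\tfrac12\,2^{e\alpha}(6K2^e)^{-\alpha}(1-2^{-\alpha})\ge\tfrac14(6K)^{-\alpha}
\]
to the integral (\ref{eq:F}) for $F_{j_0}$. These ranges are disjoint and $F_{j_0}<1$. So at most $4(6K)^\alpha$ classes are nonempty. Summing (\ref{eq:mass}) over the local nodes proves the lemma.

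\section*{Appendix B\\Proof of Theorem \ref{thm:memory} in the Shannon Model}

The Shannon model departs from a power law only at short distances. We remove these distances with a randomly shifted grid, in the spirit of \cite{HM}.

Take a uniformly shifted grid of cells of side $\sigma$, and put $\Delta=2\sqrt D\,\sigma$. Let $z_i$ be the distance from $p_i$ to the boundary of its cell, and define
\[
b_i=\sup_{r\ge z_i}\frac{f(r)}{f(r+\Delta)}.
\]
Nodes $i$ and $j$ in different cells then satisfy
\begin{equation}
f(|p_i-p_j|)\le b_i\,f(|p_i-p_j|+\Delta).
\label{eq:boost}
\end{equation}

For $\kappa\ge1$ we have $f(r)\le\kappa^\alpha f(\kappa r)$ and $f(r)\le f(\kappa r)+\alpha\log_2\kappa$. Take $\kappa=1+\Delta/r$, and use the first bound for $r\ge\sqrt\sigma$ and the second for $r<\sqrt\sigma$. This gives
\[
b_i\le\Bigl(1+\frac{\Delta}{\sqrt\sigma}\Bigr)^{\alpha}
+\frac{\alpha\log_2(1+\Delta/z_i)}{f(\sqrt\sigma+\Delta)}.
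\]
Since $\Pr[z_i<t\sigma]\le2Dt$ for $t>0$, the last numerator has expectation at most $c$. As $\sigma\to0$, its denominator tends to infinity and the first term tends to one. So there is $\sigma_0=\sigma_0(\epsilon,\alpha,D)>0$ such that $\mathbb{E}[b_i]\le1+\epsilon$ whenever $\sigma\le\sigma_0$.

Set $\sigma=\min\{\sigma_0,\,|p_s-p_d|/(2\sqrt D)\}$, so that $s$ and $d$ lie in different cells. Take an optimal route with durations $x_i^*$, and fix a shift for which all $z_i>0$ and
\[
\sum_ib_ix_i^*\le(1+\epsilon)T_{opt}.
\]

Suppose first that $\sigma<\sigma_0$, so that $\Delta=|p_s-p_d|$. Apply (\ref{eq:route}) and (\ref{eq:boost}) to the first node outside the cell of $s$. This gives $1\le f(\Delta)\sum_ib_ix_i^*$. Direct transmission therefore has delay $1/f(\Delta)\le(1+\epsilon)T_{opt}$, and its width is one.

Now let $\sigma=\sigma_0$. List the cells in the order in which the route first visits them, stopping at the cell of $d$. Represent that cell by $d$, and every other listed cell by its first node. On the representatives, define link times
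\[
\widetilde w_{ij}=1/f(\max\{\sigma,|p_i-p_j|\})\ge w_{ij}.
\]
Let each representative other than $d$ transmit for the sum of $b_ix_i^*$ over its cell.

If $j$ is the first node of a listed cell, every $i<j$ lies in an earlier cell. The representatives of these two cells are within distance $|p_i-p_j|+\Delta$, and this quantity exceeds $\sigma$. By (\ref{eq:route}) and (\ref{eq:boost}), the representatives form a route for $\widetilde w$, of delay at most $(1+\epsilon)T_{opt}$.

For two representatives, $\max\{\sigma,|p_i-p_j|\}$ is within a factor $1+\sqrt D$ of the distance between their cell centers. Also, $r^\alpha f(r)$ lies between two positive constants on $[\sigma_0,\infty)$. With the rescaled centers as positions, $\widetilde w$ therefore satisfies (\ref{eq:power}) for some $A$ depending only on $\epsilon$, $\alpha$ and $D$.

The power law case now gives a route for $\widetilde w$ with delay at most $(1+\epsilon)^2T_{opt}$ and width bounded in terms of $\epsilon$, $\alpha$ and $D$. Since $w\le\widetilde w$, it satisfies (\ref{eq:width}) in the original network. Replacing $\epsilon$ by $\epsilon/3$ completes the proof.

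\end{document}
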